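# How Many Conditional Independences Certify the Markov Property?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Naepels and Panaretos proposed checking the Markov property of Gaussian functional data, observed at $p$ points, through $p-2$ conditional independences between the endpoints. We determine, up to constants, how short a correct list can be. We assume that $p\ge5$, that the covariance is positive definite, and that adjacent observations are correlated. Each relation concerns two coordinates given a set of others. The endpoint relations do not characterize Markovianity, nor does any list of fewer than $\lfloor 3(p-2)/2\rfloor$ relations. With one conditioning variable per relation, exactly $\binom{p-1}{2}$ are needed, which is the codimension of the model. With larger conditioning sets, however, $3p-9$ relations suffice. For conditioning sets of size at most $d\le p-2$, the minimum has order $p^2/d$, and is asymptotic to $p^2/(2d)$ when $1\ll d\ll p$. For memory $q\le p/2$ and non-zero partial correlations at lag $q$, the unrestricted minimum has order $qp$. Finally, for fixed $p$ and non-degenerate covariances, the maximum statistic over any list shorter than the codimension misses some alternatives at distance $o(n^{-1/4})$, while another statistic built from $4p-13$ partial correlations attains the optimal rate $n^{-1/2}$.

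## 1 Introduction

### 1.1 The cost of falsifying Markovianity

Naepels and Panaretos (2026), henceforth NP, advocate the Markov property as a structural assumption for functional data, partly because it can be checked. On a grid of $p$ points, its definition involves order $p^3$ conditional independences. Their *endpoint characterization* would reduce these to
$$X_1\perp X_p\mid X_a,\qquad 1<a<p, \tag{1}$$
and their test rejects when one of the corresponding partial correlations is large. How far can such a reduction go?

Counting dimensions suggests that it cannot go far. Markov covariances have codimension $\binom{p-1}2$, and a vanishing partial correlation is one equation. The established procedures match this count. The basis sets of Pearl and Meshkat (1999) and Shipley (2000) contain one partial correlation per missing edge. The antedependence test of Gabriel (1962) groups the same number of scalar constraints into $p-2$ blocks. Zhang, Shiragur and Uhler (2024) bound the number of independence queries needed to verify a graphical model, but they assume faithfulness, meaning that every independence is explained by a graph.

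Over the reals, counting dimensions can mislead, since a single equation may be a sum of squares. Positive definiteness is known to yield implications between Gaussian independences that fail for general matrices (Lněnička and Matúš, 2007; Drton and Xiao, 2010; Boege et al., 2023). We use it to reduce the number of relations from quadratic to linear. We know of no earlier characterization of Gaussian chains by fewer partial correlations than missing edges that assumes only correlated neighbours.

### 1.2 Contributions

- **A characterization of linear size.** The relations (1) fail to characterize Markovianity, on a grid and in the continuum (Section 2). When neighbours are correlated, an explicit list of $3p-9$ relations succeeds (Section 3.1).
- **Matching lower bounds.** For such covariances, this list is optimal up to a factor of two, and we determine the trade-off between the number of relations and the size of their conditioning sets (Sections 3.2 and 3.3). The lower bounds hold near every such Markov covariance, so no open non-degeneracy condition can circumvent them. We also treat longer memory.
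- **Consequences for testing.** For fixed $p$, shortening the list slows the maximum statistic to the rate $n^{-1/4}$ at best. A different aggregation restores $n^{-1/2}$ (Section 4).

The proofs are collected in the appendix.

### 1.3 Background and notation

**Relations.** Let $X\sim\mathcal N_p(0,K)$, with $K$ positive definite and $p\ge5$. Write $[a:b]=\{a,\dots,b\}\cap\{1,\dots,p\}$, and $X_{a:b}$ for the corresponding subvector. Conditional covariances and correlations given $X_S$ are denoted by $K_{ik|S}$ and $\rho_{ik|S}$. For $i<k$ outside $S$, the *relation* $(i,k\mid S)$ is the statement $X_i\perp X_k\mid X_S$, that is, $K_{ik|S}=0$. Its *order* is $|S|$.

We use the standard rules of Gaussian conditional independence (Lauritzen, 1996). In particular, two vectors are conditionally independent exactly when each coordinate of one is conditionally independent of each coordinate of the other.

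**Memory.** Let $1\le q\le p-2$. We say that $K$ has *memory $q$* if $(K^{-1})_{ik}=0$ for $|i-k|>q$. Equivalently, the regression of each $X_a$ on its past involves only $X_{a-q:a-1}$. Such a $K$ is therefore determined by its *band*, the entries with $|i-k|\le q$. Memory one is the Markov property. The *Markov transform* $K^M$ of NP is the Markov covariance that agrees with $K$ for $|i-k|\le1$.

We call $K$ *$q$-linked* if $K_{j,j+q\,|\,[j+1:j+q-1]}\ne0$ for all $j\le p-q$. For $q=1$ we say *linked*, and the condition is $K_{j,j+1}\neq0$. A continuous kernel with positive diagonal satisfies this on every sufficiently fine grid.

**Certificates.** A family $\mathcal F$ of relations is a *certificate for memory $q$* if a $q$-linked $K$ has memory $q$ exactly when it satisfies all of $\mathcal F$. Let $N_q(p)$ be the smallest size of a certificate. Let $N(p,d)$ be the smallest size when $q=1$ and all orders are at most $d$.

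A relation $(i,k\mid S)$ is *admissible* if $S$ contains $q$ consecutive integers lying between $i$ and $k$. Admissible relations hold under memory $q$, and no others can occur in a certificate (Lemma A.1).

## 2 What the endpoints cannot see

The relations (1) do not involve $K_{23}$. Start from $K_{ij}=2^{-|i-j|}$ and change this entry slightly. The matrix remains positive definite, its adjacent precision entries remain non-zero, and (1) still holds, but $(1,3\mid 2)$ fails. This contradicts the finite-dimensional endpoint characterization in Appendix C of NP. Their argument infers dependence from a path in the graph, a step that requires faithfulness.

The same happens in the continuum. Write $K\preceq K'$ when $K'-K$ is a positive semidefinite kernel.

**Proposition 2.1.** *Let $K_0(s,t)=e^{-|s-t|}$ and $0<\varepsilon<1$. There is a centered Gaussian process on $[0,1]$, with continuous paths and covariance $K$, such that:*

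1. *$(1-\varepsilon)K_0\preceq K\preceq(1+\varepsilon)K_0$;*
2. *for every $c$, the vector $(X(0),X(c),X(1))$ has the same law as under $K_0$, so that $X(0)\perp X(1)\mid X(c)$;*
3. *the process is not Markov.*

Under this alternative, each empirical partial correlation in the endpoint test has exactly its null distribution, at every sample size.

**Remark 2.2.** Theorem 5.3 of NP assumes non-degeneracy and strong local nondeterminism, both of which pass from $K_0$ to $K$ by item 1. It also assumes that the correlation operator matrix of each regular partition $\{I_j\}$ is invertible. This amounts to
$$\operatorname{var}\Big(\sum_jY_j\Big)\ge c\sum_j\operatorname{var}(Y_j)\quad\text{for all }Y_j=\int_{I_j}f_jX, \tag{2}$$
for some $c>0$. Adjacent cells share an endpoint $t$, and letting $Y_1\to X(t)$ and $Y_2\to-X(t)$ violates (2) whenever $K$ is continuous and $K(t,t)>0$. The continuum theorem is thus vacuous as stated.

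If (2) is dropped, or imposed only on cells at positive distance, Proposition 2.1 is a counterexample. In the latter case $K_0$ satisfies (2), because its correlations across a gap $g$ are at most $e^{-g}$, and item 1 transfers (2) to $K$.

## 3 Certificates for the Markov property

### 3.1 A certificate of linear size

Consider the relations
$$
\begin{aligned}
(\mathrm A_a)\quad&X_{a-1}\perp X_p\mid X_a, &&2\le a\le p-1,\\
(\mathrm B_a)\quad&X_{a-2}\perp X_a\mid X_{a-1}, &&3\le a\le p-1,\\
(\mathrm C_a)\quad&X_{a-1}\perp X_p\mid X_1,\dots,X_{a-2},X_a,\qquad &&4\le a\le p-1.
\end{aligned}
$$

**Theorem 3.1.** *A linked covariance is Markov if and only if it satisfies these $3p-9$ relations.*

The proof extends the chain one coordinate at a time, using $X_{a-1}$ and $X_p$ as witnesses for $X_a$. Its main step shows that two scalar relations can force arbitrarily many.

**Lemma 3.2.** *Let $S,D,\{i\},\{a\},\{k\}$ be disjoint. Suppose that $(X_i,X_k)\perp X_D\mid X_S$ and $K_{ik|S}\ne0$. If both $(i,k\mid S\cup\{a\})$ and $(i,k\mid S\cup D\cup\{a\})$ hold, then $X_a\perp X_D\mid X_S$.*

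For $|D|=1$, this follows from the weak transitivity property of Gaussian vectors (Lněnička and Matúš, 2007). The saving comes from allowing $D$ to be large.

For example, let $p=6$ and $K_{ij}=\min(i,j)$, and add small numbers $x$ to $K_{15}$ and $y$ to $K_{25}$. Eight of the nine relations are unaffected. The ninth detects both parameters, since
$$K_{46|\{1,2,3,5\}}=-\frac{s}{2-s},\qquad s=x^2+(x-y)^2+y^2 .$$

**Remark 3.3.** Some assumption of dependence is necessary. If one off-band pair of entries of the identity matrix is perturbed, only relations between those two coordinates can fail. A list valid for all positive definite matrices therefore has at least $\binom{p-1}2$ members.

### 3.2 Lower bounds

**Theorem 3.4.** *Let $K_0$ have memory $q$, and let $\mathcal F$ be a family of admissible relations. Suppose that every $K$ in some neighbourhood of $K_0$ that satisfies $\mathcal F$ has memory $q$. Write $p-q-1=\ell(q+1)+r$, with $0\le r\le q$. Then:*

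1. $\displaystyle\sum_{(i,k|S)\in\mathcal F}(|S|+1)\ge\binom{p-q}2$;
2. $\displaystyle|\mathcal F|\ge\ell\binom{q+2}2+\binom{r+1}2$;
3. *if $q=1$, $K_0$ is linked and all relations have order one, then $|\mathcal F|\ge\binom{p-1}2$.*

By Theorem 3.1, we cannot simply count equations. Instead, we find families of perturbations on which sums of squares cannot arise. For items 1 and 3, linear conditions suffice to preserve the relations. For item 2, we perturb the precision matrix inside a short window. Every admissible conditional covariance is then an odd function of the perturbation, and the Borsuk–Ulam theorem applies.

**Remark 3.5.** Adaptivity does not help. Suppose that a deterministic procedure decides memory $q$ by successively asking whether relations hold. Run it on the matrix of Lemma A.1. The relations found true are admissible, and those found false remain false nearby. The former must therefore satisfy Theorem 3.4.

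### 3.3 Length, order and memory

Splitting the past in $(\mathrm C_a)$ into blocks reduces the order at the price of a longer list. The resulting trade-off is optimal.

**Theorem 3.6.** *We have*
$$N(p,1)=\binom{p-1}2,\qquad \Big\lfloor\frac{3(p-2)}2\Big\rfloor\le N_1(p)\le3p-9,$$
*and, for $3\le d\le p-2$,*
$$\frac1{d+1}\binom{p-1}2\le N(p,d)\le 3p-9+\frac1{d-2}\binom{p-4}2 .$$
*Moreover, $N(p,d)\asymp p^2/d$ uniformly over $1\le d\le p-2$, and $N(p,d)\sim p^2/(2d)$ if $d\to\infty$ and $d/p\to0$.*

The linear count sought by NP is thus attainable, but only with conditioning sets of size proportional to $p$. With $n$ curves, informative empirical partial correlations have order at most $n-2$. A certificate that can be evaluated therefore has at least $\binom{p-1}2/(n-1)$ members.

NP also suggest replacing Markovianity by memory over a fixed time span. Its analogue on a grid is memory $q\approx\delta p$, with $0<\delta<1$. The next result shows that quadratically many relations are then unavoidable, whatever their orders.

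**Theorem 3.7.** *Let $1\le q\le p-2$ and $m=p-q-1$. Then*
$$\tfrac14\,m\min(q,m)\le N_q(p)\le3\,m\min(q,m).$$
*If $p\le2q+2$, then $N_q(p)$ equals the codimension $\binom{p-q}2$.*

| Hypothesis | Largest order | Shortest certificate |
|---|---|---|
| Markov | $1$ | exactly $\binom{p-1}2$ |
| Markov | $1\ll d\ll p$ | $(1+o(1))\,p^2/(2d)$ |
| Markov | unrestricted | between $\lfloor3(p-2)/2\rfloor$ and $3p-9$ |
| Memory $q\le p/2$ | unrestricted | of order $qp$ |

*Table 1: Certificate sizes for linked, respectively $q$-linked, covariances.*

## 4 Testing with a short certificate

In this section $q=1$ and $p$ is fixed. We measure departure from the null by $\Delta(K)=\|K-K^M\|_F$, the misspecification error of NP.

Let $A_a,B_a,C_a$ be the partial correlations of the relations in Theorem 3.1. For $4\le a\le p-1$, put $C_a^0=\rho_{a-1,p|\{a-2,a\}}$. With each index running over its own range, define
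$$\Psi(K)=\max\{|A_a|,|B_a|,|C_a|\},\qquad \Phi(K)=\max\{|A_a|,|B_a|,|C_a-C^0_a|^{1/2}\}.$$
The first is the maximum aggregation used by NP. The second involves $4p-13$ partial correlations. Subtracting $C_a^0$ removes the linear part of $C_a$ and isolates the quadratic term behind Lemma 3.2.

**Proposition 4.1.** *Let $\mathcal K$ be a compact set of linked positive definite matrices. There are constants $c_1,c_2>0$, depending on $p$ and $\mathcal K$, such that $c_1\Delta\le\Phi\le c_2\Delta$ and $\Psi\ge c_1\Delta^2$ on $\mathcal K$.*

Let $\widehat K$ be the empirical covariance of $n$ independent, noise-free copies of $X$.

**Theorem 4.2.** *Let $K_0$ be linked and Markov, and let $\mathcal K$ be as above.*

1. *For any admissible family $\mathcal F$ with $|\mathcal F|<\binom{p-1}2$, there is a matrix $E$ with the following properties. First, $\Delta(K_0+\delta E)=|\delta|$ for small $\delta$. Second, if $\delta_n=o(n^{-1/4})$, the scaled empirical partial correlations $\sqrt n(\hat\rho_f)_{f\in\mathcal F}$ have the same limit law under $K_0+\delta_nE$ as under $K_0$.*
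2. *If $K_n\in\mathcal K$ and $n^{1/4}\Delta(K_n)\to\infty$, then $\sqrt n\,\Psi(\widehat K)\to\infty$ in probability under $K_n$.*
3. *For $0<\alpha<1$, reject when $T_n=\sqrt n\,\Phi(\widehat K)$ exceeds its $(1-\alpha)$-quantile under sampling from $\mathcal N(0,\widehat K^M)$. This test has asymptotic level $\alpha$ at $K_0$. Its power tends to one along every sequence $K_n\in\mathcal K$ with $\sqrt n\,\Delta(K_n)\to\infty$.*

Thus $n^{-1/4}$ is the best separation rate for a maximum statistic over a list shorter than the codimension, and our list attains it. The rate in item 3 is optimal among all tests, since the Kullback–Leibler divergence between samples from $K_n$ and from $K_n^M$ is $O(n\Delta(K_n)^2)$.

## 5 Concluding remarks

Correlated neighbours are enough to reduce the Markov property to linearly many scalar relations. This does not give a linear running time, because the orders of the relations must add up to a quadratic quantity.

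Randomized linear combinations lie outside our lower bounds and offer another repair, in the spirit of Freivalds (1977). Fix a linked $K$, draw independent Gaussian weights $w_j$, and replace $X_1$ in (1) by $\sum_{j<a}w_jX_j$. Almost surely, the new relations hold only if $\rho_{jp}=\rho_{ja}\rho_{ap}$ for all $j<a<p$. Taking $j=a-1$ shows that no $\rho_{ap}$ vanishes. Hence $\rho_{ja}=\rho_{jp}/\rho_{ap}$, and $K$ is Markov.

Two questions remain open. We have located the leading constant of $N_1(p)$ only between $3/2$ and $3$. We have also not tracked the dependence on $p$ in Proposition 4.1, which would be needed to let the grid grow with the sample.

## Appendix A: Proofs and technical details

### A.1 Admissible relations and the counterexample

**Lemma A.1.** *Admissible relations hold for every covariance with memory $q$. There is a $q$-linked covariance with memory $q$ that satisfies no other relation.*

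*Proof.* The conditional covariance given $X_S$ is the inverse of $(K^{-1})_{S^c,S^c}$. For an admissible relation, this matrix is block diagonal, with $i$ and $k$ in different blocks. This proves the first claim.

For the second, let $H_{ik}=\mathbf 1\{0<|i-k|\le q\}$ and $K^{-1}=I-\theta H$, with $0<\theta<1/(2q)$. By the banded Cholesky factorization, the coefficient of $X_{a-q}$ in the regression of $X_a$ on $X_{a-q:a-1}$ is a non-zero multiple of $(K^{-1})_{a-q,a}$. Thus $K$ is $q$-linked.

If $(i,k\mid S)$ is not admissible, successive elements of $[i:k]\setminus S$ differ by at most $q$. Hence
$$K_{ik|S}=\sum_{j\ge0}\theta^j\big[(H_{S^c,S^c})^j\big]_{ik}>0.\qquad\square$$

*Proof of Proposition 2.1.* Choose non-zero smooth functions $\phi$ and $\psi$, compactly supported in $(0,\frac12)$ and $(\frac12,1)$ respectively. Set
$$K(s,t)=K_0(s,t)+\tau\{\phi(s)\psi(t)+\psi(s)\phi(t)\}.$$
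Let $Y$ have covariance $K_0$. Since $(1-\partial_t^2)e^{-|t|}=2\delta_0$, we have $\phi(t)=\operatorname{cov}(Y(t),\xi)$, where $\xi=\frac12\int(\phi-\phi'')Y$. By Cauchy–Schwarz,
$$\Big(\sum_jc_j\phi(t_j)\Big)^2\le\operatorname{var}(\xi)\sum_{j,l}c_jc_lK_0(t_j,t_l),$$
and likewise for $\psi$. This gives item 1 for small $\tau>0$. In particular, $K$ is a covariance whose increments have variance $O(|s-t|)$, so the Gaussian process has a continuous version.

The two kernels agree on the diagonal and on the boundary of the square, which gives item 2. If $\phi(s)\psi(t)\ne0$, then $K(0,t)K(s,s)\ne K(0,s)K(s,t)$, which gives item 3. $\square$

### A.2 Construction of certificates

*Proof of Lemma 3.2.* Since $(X_i,X_k)\perp X_D\mid X_S$, further conditioning on $X_D$ changes none of $K_{ik|S}$, $K_{ia|S}$ and $K_{ak|S}$. The two relations therefore read
$$K_{ik|S}\,K_{aa|S}=K_{ia|S}\,K_{ak|S}=K_{ik|S}\,K_{aa|S\cup D}.$$
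Dividing by $K_{ik|S}$, we obtain
$$0=K_{aa|S}-K_{aa|S\cup D}=K_{aD|S}\,(K_{DD|S})^{-1}K_{Da|S}.$$
By positive definiteness, $K_{aD|S}=0$. $\square$

We treat all memories at once. Put $T=[p-q+1:p]$. For $2q+2\le a\le p-q$, let $S_a=[a-2q:a-1]\setminus\{a-q\}$, and let $\mathcal D_a$ be any partition of $[1:a-2q-1]$.

**Proposition A.2.** *The following relations form a certificate for memory $q$:*

- **(A)** $(a-q,k\mid[a-q+1:a])$, *for $q<a<p$ and $k\in T$ with $k>a$;*
- **(B)** $(j,a\mid[a-q:a-1])$, *for $q<a\le p-q$ and $j\in[a-2q:a-q-1]$;*
- **(C)** $(a-q,k\mid S_a\cup D\cup\{a\})$, *for $2q+2\le a\le p-q$, $k\in T$ and $D\in\mathcal D_a$.*

*Proof.* All these relations are admissible, so they hold under memory $q$. Conversely, suppose that a $q$-linked $K$ satisfies them. Write $Z_a=X_{a-q+1:a}$ for $q\le a\le p$, so that $Z_p=X_T$.

**Step 1: the matrices $\operatorname{cov}(Z_a,Z_p)$ are invertible.** Let $q<a\le p$. Coordinates of $Z_p$ with index at most $a$ belong to $Z_a$, so (A) gives
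$$Z_{a-1}\perp Z_p\mid Z_a. \tag{3}$$
Consequently,
$$\operatorname{cov}(Z_{a-1},Z_p)=\operatorname{cov}(Z_{a-1},Z_a)\operatorname{var}(Z_a)^{-1}\operatorname{cov}(Z_a,Z_p).$$
With $R=[a-q+1:a-1]$, the first factor has determinant $\pm K_{a-q,a|R}\det K_{RR}\ne0$. The claim follows by downward induction from $a=p$.

**Step 2: the induction.** We prove, for $q\le a\le p$, the statement
$$(\mathrm H_a):\qquad X_{1:a}\text{ has memory }q,\quad\text{and}\quad X_{1:a}\perp Z_p\mid Z_a .$$
The case $a=q$ is trivial, and $a=p$ is the desired conclusion. Assume $(\mathrm H_{a-1})$.

Suppose that $[a-q:a-1]\subseteq L\subseteq[1:a-1]$ and $X_a\perp X_L\mid Z_{a-1}$. Then $(X_a,Z_p)\perp X_L\mid Z_{a-1}$, and so, by (3),
$$\mathbb E[Z_p\mid X_L,X_a]=\mathbb E[Z_p\mid Z_{a-1},X_a]=\mathbb E[Z_p\mid Z_a]. \tag{4}$$
Taking $L=[1:a-1]$ shows that $(\mathrm H_a)$ will follow from
$$X_a\perp X_{1:a-1}\mid Z_{a-1}. \tag{5}$$

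If $a\in T$, then (5) is part of $(\mathrm H_{a-1})$. Otherwise $a\le p-q$, and from now on we take $L=[a-2q:a-1]$. By (B),
$$X_a\perp X_L\mid Z_{a-1}. \tag{6}$$
This proves (5) when $a\le2q+1$. For larger $a$, it remains to show that $X_a\perp X_D\mid Z_{a-1}$ for each $D\in\mathcal D_a$.

**Step 3: the distant past.** Put $i=a-q$ and $S=S_a$, so that $L=S\cup\{i\}$. We verify the hypotheses of Lemma 3.2.

First, (6) allows us to apply (4). Since $Z_a$ does not contain $X_i$, the relation $(i,k\mid S\cup\{a\})$ holds for every $k\in T$. The relation $(i,k\mid S\cup D\cup\{a\})$ is (C).

Second, $S$ contains $[a-2q:a-q-1]$, which lies between $D$ and $i$. Since $X_{1:a-1}$ has memory $q$, we have $X_i\perp X_D\mid X_S$. Also, $Z_p\perp X_D\mid X_S,X_i$ by $(\mathrm H_{a-1})$. Together these give $(X_i,Z_p)\perp X_D\mid X_S$.

Third, $(\mathrm H_{a-1})$ gives
$$\mathbb E[Z_p\mid X_S,X_i]=\operatorname{cov}(Z_p,Z_{a-1})\operatorname{var}(Z_{a-1})^{-1}Z_{a-1}.$$
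The coefficient matrix is invertible by Step 1, so its column for $X_i$ is non-zero. Hence $K_{ik|S}\ne0$ for some $k\in T$.

Lemma 3.2, with this $k$, yields $X_a\perp X_D\mid X_S$. Thus $(X_a,X_i)\perp X_D\mid X_S$, and therefore $X_a\perp X_D\mid X_L$. With (6), this gives $X_a\perp X_D\mid Z_{a-1}$. $\square$

*Proof of Theorem 3.1.* Take $q=1$ and one-block partitions in Proposition A.2. The three groups have $p-2$, $p-3$ and $p-4$ members. $\square$

### A.3 Lower bounds and certificate sizes

Let $\mathcal E$ be the space of symmetric matrices that vanish on the band. Its dimension is $\binom{p-q}2$. A covariance that shares the band of $K_0$, but differs from $K_0$, cannot have memory $q$.

We use the Borsuk–Ulam theorem in the following form (Matoušek, 2003): a continuous odd map from a sphere centered at the origin of $\mathbb R^N$ to $\mathbb R^{N'}$, with $N'<N$, has a zero.

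*Proof of Theorem 3.4.*

**Item 1.** For $(i,k\mid S)\in\mathcal F$, let $u^\top X$ be the residual of $X_i$ on $X_S$ under $K_0$. Then $(K_0u)_s=0$ for all $s\in S\cup\{k\}$. Impose on $E\in\mathcal E$ the $|S|+1$ linear conditions
$$(Eu)_s=0,\qquad s\in S\cup\{k\}.$$
For small $\delta$, the variable $u^\top X$ is then uncorrelated with $X_S$ and $X_k$ under $K_0+\delta E$. It is therefore still the residual, and the relation still holds.

If the total number of conditions were less than $\dim\mathcal E$, they would have a common solution $E\ne0$. The matrices $K_0+\delta E$ would contradict the hypothesis.

**Item 2.** Put $m=p-q-1$. Give each $(i,k\mid S)\in\mathcal F$ one *label* $c\in[1:m]$ such that
$$[c+1:c+q]\subseteq S,\qquad i\le c,\qquad k\ge c+q+1.$$
This is possible by admissibility. Call $[1:c]$ and $[c+q+1:p]$ the two *sides* of $c$.

Fix a group $G=[b:b+g-1]\subseteq[1:m]$ of $g\le q+1$ consecutive labels, and let $W=[b:b+g+q]$. Let $\mathcal E_W$ consist of the matrices in $\mathcal E$ supported on $W\times W$. Its dimension is $\binom{g+1}2$. For small $E\in\mathcal E_W$, consider the precision matrix $\Omega(E)=K_0^{-1}+E$. Note that $K_0^{-1}$ has no non-zero entry joining the two sides of any label.

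If $c\notin G$, then $W$ misses one of the two sides. No non-zero entry of $\Omega(E)$ joins them, so every relation with label $c$ continues to hold.

If $c\in G$, then $W$ meets each side in at most $g\le q+1$ consecutive indices. Hence $E$ vanishes within each side. Take a relation $(i,k\mid S)$ with label $c$, and let $J$ be the diagonal matrix on $S^c$ equal to $1$ on the left side and $-1$ on the right. Then
$$J\,\Omega(E)_{S^c,S^c}\,J=\Omega(-E)_{S^c,S^c}.$$
Inverting and reading the $(i,k)$ entry shows that $K_{ik|S}$ is an odd function of $E$.

Suppose that fewer than $\binom{g+1}2$ relations had labels in $G$. By the Borsuk–Ulam theorem, their conditional covariances would have a common zero on every sufficiently small sphere in $\mathcal E_W$. The corresponding matrices $\Omega(E)^{-1}$ would satisfy all of $\mathcal F$ without having memory $q$, a contradiction. To conclude, partition $[1:m]$ into $\ell$ groups of size $q+1$ and one of size $r$, and add the bounds.

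**Item 3.** All entries of a linked Markov covariance are non-zero. For $E\in\mathcal E$ and small $\delta$, define $K_{ij}=(K_0)_{ij}e^{\delta E_{ij}}$. An admissible relation $(i,k\mid j)$ reads $K_{ik}K_{jj}=K_{ij}K_{jk}$, so it holds whenever $E_{ik}=E_{ij}+E_{jk}$. Fewer than $\binom{p-1}2$ such equations have a non-zero solution in $\mathcal E$. For $\delta\neq0$, the resulting $K$ differs from $K_0$ and has the same band, which contradicts the hypothesis. $\square$

Being $q$-linked is an open condition. By Lemma A.1, every certificate therefore satisfies the hypotheses of Theorem 3.4 at every $q$-linked $K_0$ with memory $q$.

*Proof of Theorem 3.6.* The lower bounds are Theorem 3.4 with $q=1$. The $\binom{p-1}2$ relations $(i,k\mid k-1)$, for $i\le k-2$, form a certificate of order one. This settles $d=1$ and, with item 1 of that theorem, gives the order of magnitude for $d=2$. The bound $N_1(p)\le 3p-9$ is Theorem 3.1.

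For $d\ge3$, apply Proposition A.2 with blocks of size at most $d-2$. All orders are then at most $d$, and the number of relations is
$$2p-5+\sum_{j=1}^{p-4}\Big\lceil\frac j{d-2}\Big\rceil\le2p-5+\sum_{j=1}^{p-4}\Big(1+\frac{j-1}{d-2}\Big)=3p-9+\frac1{d-2}\binom{p-4}2 .$$
The asymptotic statements follow. $\square$

*Proof of Theorem 3.7.* With one-block partitions, each of (A), (B) and (C) has at most $qm$ members. Requiring each off-band entry of $K^{-1}$ to vanish gives another certificate, of size $\binom{m+1}2\le m^2$. This proves the upper bound.

If $m\le q+1$, item 2 of Theorem 3.4 gives exactly $\binom{m+1}2$, which settles the case $p\le2q+2$. Otherwise $\ell(q+1)\ge m/2$, and the same item gives at least $m(q+2)/4$. $\square$

### A.4 Testing

*Proof of Proposition 4.1.* Write $E=K-K^M$. The matrices $K\in\mathcal K$ and their Markov transforms lie in a compact convex set of positive definite matrices. Hence a fixed smooth function of $K$ that vanishes on Markov covariances is $O(\Delta)$. All implied constants below are uniform on $\mathcal K$.

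**Upper bound.** Fix $4\le a\le p-1$. Let $U=u^\top X$ and $V=v^\top X$ be the residuals of $X_{a-1}$ and $X_p$ on $(X_{a-2},X_a)$, scaled to unit variance. Let $P$ be the orthogonal projection in $L^2$ onto the span of $X_{1:a-2}$ and $X_a$. Then
$$C_a^0=\langle U,V\rangle,\qquad C_a=\frac{\langle U,V\rangle-\langle PU,PV\rangle}{\sqrt{(1-\|PU\|^2)(1-\|PV\|^2)}} .$$
For a Markov covariance, $C_a^0$, $PU$ and $PV$ vanish. They are thus $O(\Delta)$, and
$$C_a-C_a^0=-\langle PU,PV\rangle+O(\Delta^3)=O(\Delta^2). \tag{7}$$
Since the $A_a$ and $B_a$ are also $O(\Delta)$, we obtain $\Phi=O(\Delta)$.

**Lower bounds.** Let $\kappa$ be the largest of the $|A_a|$ and $|B_a|$. As $E$ vanishes on the band,
$$K_{a-1,p|a}=E_{a-1,p}-\frac{K_{a-1,a}}{K_{aa}}E_{ap},\qquad K_{a-2,a|a-1}=E_{a-2,a}.$$
It follows that every $E_{jp}$ and every $E_{a-2,a}$ is $O(\kappa)$. So $K$ and $K^M$ agree up to $O(\kappa)$ on the indices $\{a-2,a-1,a,p\}$, and
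$$C^0_a=O(\kappa),\qquad u=u^M+O(\kappa),\qquad v=v^M+O(\kappa), \tag{8}$$
where $u^M$ and $v^M$ are computed under $K^M$. The coordinates $u_a^M$ and $v_a^M$ are non-zero multiples of $((K^M)^{-1})_{a-1,a}$ and $K^M_{ap}$. Since $K^M$ is linked, they are bounded away from zero on $\mathcal K$.

Put $\eta=\Phi+\Delta^{3/2}$, so that $\kappa\le\eta$. We show by induction that $E=O(\eta)$ on $[1:a]^2$ for $a\le p-1$. The case $a=3$ is already established. For $a\ge4$, the only entries not yet controlled form the vector $e=(E_{ja})_{j\le a-3}$.

For $j\le a-3$, the Markov property gives $(K^Mu^M)_j=(K^Mv^M)_j=0$. By (8) and the bounds already obtained,
$$\operatorname{cov}(X_{1:a-3},U)=u_a^Me+O(\eta),\qquad\operatorname{cov}(X_{1:a-3},V)=v_a^Me+O(\eta).$$
Both $U$ and $V$ are orthogonal to $X_{a-2}$ and $X_a$. With $\Gamma=\operatorname{var}(X_{1:a-3}\mid X_{a-2},X_a)^{-1}$, which is uniformly positive definite, we therefore have
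$$\langle PU,PV\rangle=u_a^Mv_a^M\,e^\top \Gamma e+O(\eta\|e\|+\eta^2).$$
The left side is $O(\eta^2)$ by (7). Thus $\|e\|^2=O(\eta\|e\|+\eta^2)$, so $e=O(\eta)$. This completes the induction.

We have shown that $\Delta=O(\Phi+\Delta^{3/2})$. Hence $\Delta=O(\Phi)$ when $\Delta$ is below some $\Delta_0>0$. On the compact set $\{K\in\mathcal K:\Delta\ge\Delta_0\}$, the continuous function $\Phi$ does not vanish. Indeed, $\Phi=0$ and (8) would give $A_a=B_a=C_a=0$ for all $a$, and then $\Delta=0$ by Theorem 3.1. So $\Delta=O(\Phi)$ on all of $\mathcal K$. Finally, (8) gives $\Phi^2=O(\Psi)$. $\square$

*Proof of Theorem 4.2.* If $K_n\to K_*$, with $K_*$ positive definite, then under $K_n$ the matrix $\sqrt n(\widehat K-K_n)$ converges in law to a non-degenerate Gaussian symmetric matrix $\Xi$. The law of $\Xi$ depends only on $K_*$.

**Item 1.** Since $|\mathcal F|<\dim\mathcal E$, some $E\in\mathcal E$ of unit norm is annihilated by the differentials at $K_0$ of all the $\rho_f$. We have $(K_0+\delta E)^M=K_0$, which gives the first property. Moreover,
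$$\rho_f(K_0+\delta_nE)=O(\delta_n^2)=o(n^{-1/2}).$$
The delta method therefore gives the same limit as under $K_0$.

**Item 2.** By Proposition 4.1 and the local Lipschitz continuity of $\Psi$,
$$\sqrt n\,\Psi(\widehat K)\ge c_1\sqrt n\,\Delta(K_n)^2-O_{\mathbb P}(1).$$

**Item 3.** First, let $K_n$ be Markov covariances converging to a linked positive definite $K_*$. The functions $A_a$ and $B_a$ vanish at $K_n$. By (7), applied on a compact neighbourhood of $K_*$, the function $C_a-C_a^0$ vanishes at $K_n$ together with its differential. Taylor's theorem gives $T_n\to h(\Xi)$ in law. Here $h$ is a maximum of absolute values of linear forms and square roots of absolute values of quadratic forms, all determined by $K_*$.

The function $h$ is positively homogeneous of degree one. It is positive almost everywhere, because $A_2$ has a non-zero differential. Passing to polar coordinates shows that $h(\Xi)$ has a continuous distribution function, strictly increasing on $[0,\infty)$. The $(1-\alpha)$-quantiles of $T_n$ therefore converge to that of $h(\Xi)$, along every such sequence $K_n$. Under $K_0$ we have $\widehat K^M\to K_0$ in probability, so the level tends to $\alpha$.

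For the power, pass to a subsequence along which the alternatives $K_n$ converge to some $K_*\in\mathcal K$. Then $\widehat K^M\to K_*^M$ in probability, so the critical values are bounded in probability. Proposition 4.1, applied on a compact neighbourhood of $\mathcal K$, gives with probability tending to one
$$T_n\ge c_1\sqrt n\,\Delta(\widehat K)\ge c_1\sqrt n\,\Delta(K_n)-O_{\mathbb P}(1).$$
The right side tends to infinity in probability. $\square$
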